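\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\supp}{\mathsf{supp}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{Cardinality of Support for Nearly Lossless Alphabets\\ of the Amplitude-Constrained AWGN Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restrict the input of the unit-variance additive white Gaussian noise channel to a compact alphabet $S\subseteq[-A,A]$, and let $K(S)$ be the number of mass points of the capacity-achieving distribution on $S$. For the full interval, a lower bound of order $A\sqrt{\log A}$ and an upper bound of order $A^2$ were recently superseded by the exact order $A^{4/3}$. We show that both older orders are attained by alphabets that lose almost no capacity, and we find how small the loss must be to force the $A^{4/3}$ law.

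Let $A$ be large and allow a loss of $\rme^{-L}$ nats. If $L\ge1$ is at most a small constant times $A^{2/3}$, then every integer between constant multiples of $A\sqrt L$ and $A^2$ equals $K(S)$ for some such alphabet, and both orders are optimal. If $L$ is at least a large constant times $A^{2/3}$, then every such alphabet has $K(S)=\Theta(A^{4/3})$. The last statement uses the known upper bound for the interval. The alphabets are obtained by prescribing all real zeros of the function in the optimality conditions and applying a fixed point theorem.
\end{abstract}

\section{Introduction}
Let
\begin{equation}
Y=X+Z
\end{equation}
be the output of an additive white Gaussian noise (AWGN) channel, with $Z$ standard normal and independent of $X$. An \emph{alphabet} is a nonempty compact set $S\subset\bbR$, and its capacity is
\begin{equation}
C(S)=\max_{X:\,X\in S}I(X;Y).
\end{equation}
The maximizing distribution is unique and has finitely many mass points. We write $K(S)$ for their number. The amplitude constraint is the case $S=[-A,A]$, for which we write $C(A)$ and $K(A)$.

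Finiteness of $K(A)$ goes back to Smith~\cite{Smith}. Dytso, Yagli, Poor and Shamai~\cite{DYPS} placed $K(A)$ between the orders $A$ and $A^2$. Wang, Barletta and Dytso~\cite{WBD} raised the lower bound to $A\sqrt{\log A}$. They showed that the optimal output is nearly uniform, and that a nearly uniform Gaussian mixture needs many components. They left open the choice between $A\sqrt{\log A}$, $A\log A$, $A^{4/3}$, $A^2$ and other intermediate rates, and they pointed to the extreme numerical sensitivity of the problem as one reason for the conflicting predictions.

For the interval, this question has since been settled in favor of the exponent $4/3$ predicted in~\cite{Mattingly,AM}. Firdaus, Barletta and Dytso~\cite{FBD} proved a lower bound of that order. Li~\cite[Thm.~1]{Li} and Fan, Zou, Gao and Wang~\cite[Thm.~1.2]{Fan} proved that
\begin{equation}\label{eq:known}
K(A)=(1+o(1))\,\frac{3}{4\pi}\Big(\frac{3\pi}{2}\Big)^{1/3}A^{4/3}.
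\end{equation}
In another direction, Barletta and Dytso~\cite{BD} showed that, for fixed $\beta\ge1$, the smallest input within $A^{-\beta}$ of capacity has $\Theta(A\sqrt{\log A})$ points.

The argument of~\cite{WBD} tolerates an error of order $1/A$ in the Karush--Kuhn--Tucker (KKT) inequality. This suggests asking which support bounds survive when the interval is replaced by an alphabet of almost the same capacity. The difficult direction is to make $K(S)$ large. It is easy to add points to an alphabet, but the optimal distribution need not use them. Gaussian mixtures with means in $[-A,A]$ and order $A^2$ modes are known~\cite{KK,PW}. They limit the zero-counting method of~\cite{DYPS}, but they are not required to satisfy any optimality condition. We know of no earlier alphabets in $[-A,A]$ whose optimal inputs have more than order $A^{4/3}$ points.

Several of our tools have precedents. Theorem~\ref{thm:zeros} is a nonlinear relative of Gaussian quadrature for Chebyshev systems~\cite{KS} and of the construction of monosplines with prescribed zeros~\cite{KSch}. The principle that a flat output forces many mass points comes from~\cite{WBD}. Properties (P$_3$) and (P$_4$) of Proposition~\ref{prop:main} adapt estimates proved for the interval in~\cite{FBD,Li,Fan}; in particular, the band-limited test function is of the type used in~\cite[Lem.~3.1]{Fan}. Following zeros through two successive heat flows, as we do for (P$_5$), is also the method of~\cite{Li}.

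\subsection{Outline and Contributions}
Section~\ref{sec:main} states the construction and its converse. Section~\ref{sec:zeros} shows that the zeros of the KKT function can be prescribed freely and that the mass points depend monotonically on them. Section~\ref{sec:balanced} studies inputs that are optimal on their own support. Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove the two main theorems, and Section~\ref{sec:conclusion} lists what remains open. The analytic estimates are proved in Appendix~\ref{app}.

The idea of the construction is the following. The KKT function of an $N$-point input has at most $2N$ real zeros. Optimality on an interval uses up two zeros at each interior mass point, while optimality on a finite alphabet needs only one. Moving the spare zeros to a common point pulls the mass points together, and the width of the input drops from order $N^{3/4}$ to order $\sqrt N$. We release spare zeros only where the KKT function is smaller than $\rme^{-L}$ in absolute value. This keeps the loss of capacity below $\rme^{-L}$ and adds only $O(L^{3/2})$ to the width.

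\subsection{Notation}
Logarithms are natural, $\sfD$ is relative entropy, and $\lambda$ is Lebesgue measure. The centered Gaussian density of variance $t$ is $\phi_t$. We put $\phi=\phi_1$ and $h=\frac12\log(2\pi\rme)$. We will use the identities
\begin{equation}\label{eq:gauss}
\phi(x+iy)=\phi(x)\,\rme^{y^2/2-ixy},\qquad
\phi(y-s)\phi(y-t)=\phi_2(s-t)\,\phi_{1/2}\Big(y-\frac{s+t}{2}\Big).
\end{equation}
``Zeros'' always means real zeros counted with multiplicity. An $N$-point measure is $\nu=\sum_{j=1}^Nw_j\delta_{x_j}$, with atoms $x_1<\dots<x_N$ and weights $w_j>0$. The letters $c$ and $M$ denote small and large positive absolute constants, which may change from line to line.

\section{Main Results}\label{sec:main}

\begin{thm}\label{thm:construction}
There are absolute constants $A_0,c_1,c_2>0$ with the following property. Let $A\ge A_0$ and $1\le L\le c_1A^{2/3}$, and let $N$ be any integer with
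\begin{equation}
c_2A\sqrt L\le N\le c_1A^2 .
\end{equation}
Then there is an alphabet $S\subset[-A,A]$ such that
\begin{equation}
K(S)=|S|=N\qquad\text{and}\qquad C(S)\ge C(A)-\rme^{-L}.
\end{equation}
Moreover, the optimal output $Y_S$ of this alphabet satisfies
\begin{equation}\label{eq:almostKKT}
\sfD\big(P_{Y|X}(\cdot|x)\,\|\,P_{Y_S}\big)\le C(S)+\rme^{-L},\qquad x\in[-A,A].
\end{equation}
\end{thm}

\begin{thm}\label{thm:converse}
There are absolute constants $A_0,c_3,c_4,c_5>0$ with the following property. Let $A\ge A_0$ and $L\ge1$, and let $S\subseteq[-A,A]$ be an alphabet with $C(S)\ge C(A)-\rme^{-L}$. Then
\begin{equation}\label{eq:range}
c_3A\min\{\sqrt L,A^{1/3}\}\le K(S)\le c_4A^2 .
\end{equation}
If in addition $L\ge c_5A^{2/3}$, then
\begin{equation}\label{eq:rigid}
K(S)\le c_4A^{4/3}.
\end{equation}
\end{thm}

We note the following consequences and limitations.
\begin{itemize}
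\item Take $L=\beta\log A$ with $\beta>0$ fixed. Each of the four rates listed in~\cite{WBD} is then the order of the support of an exact optimizer, on an alphabet that loses at most $A^{-\beta}$ nats. Over such alphabets, the orders $A\sqrt{\log A}$ of~\cite{WBD} and $A^2$ of~\cite{DYPS} are both best possible.
\item The smallest possible support grows gradually with $L$, like $A\sqrt L$. The largest behaves differently. It keeps the order $A^2$ up to $L=c_1A^{2/3}$, and has fallen to the order $A^{4/3}$ by $L=c_5A^{2/3}$.
\item The scaling law of~\cite{AM} states that $C(A)/\log K(A)\to3/4$. Along alphabets with vanishing loss, $C(S)/\log K(S)$ can converge to any number in $[1/2,1]$, and to no other number.
\item The asymptotic formula \eqref{eq:known} is used only for \eqref{eq:rigid}, and only in the form $K(A)=O(A^{4/3})$. We do not compute the constants.
\end{itemize}

\section{Proofs and Techniques}
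For a nonzero finite positive measure $\nu$ with compact support, define
\begin{equation}
F_\nu=\phi*\nu,\qquad g_\nu=\phi*\log F_\nu .
\end{equation}
We call $g_\nu$ the KKT function and drop the subscript when it is clear. Both functions are entire, and $g(x)\to-\infty$ as $x\to\pm\infty$. Keeping one atom of $\nu$ gives the first of the following inequalities, and Jensen's inequality gives the second:
\begin{equation}\label{eq:sandwich}
\log\nu(\{x\})-h\le g(x)\le\log(\phi_2*\nu)(x).
\end{equation}
Let $H>0$ have integral $m$, with $\log H$ of polynomial growth. For every bounded input $X$, with output density $f_Y$, we have
\begin{equation}\label{eq:golden}
I(X;Y)+\sfD(f_Y\|H/m)=\log m-h-\bbE\big[(\phi*\log H)(X)\big].
\end{equation}

In this notation the KKT conditions~\cite{Smith,Kemperman} read as follows. A distribution $P$ on $S$ achieves $C(S)$ if and only if, for some $m>0$, the measure $\nu=mP$ has $g\ge0$ on $S$ and $g=0$ on $\supp(P)$. In that case $m=\rme^{C(S)+h}$, and we call $\nu$ the \emph{optimal measure} of $S$. It is unique because entropy is strictly concave and Gaussian convolution is injective.

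Call $\nu$ \emph{balanced} if $g_\nu=0$ on $\supp(\nu)$. A balanced measure has finite support, since $g_\nu$ is entire and nonconstant. It is the optimal measure of its own support.

\subsection{Gaussian Mixtures With Prescribed Zeros}\label{sec:zeros}
We use two classical rules for counting zeros; see~\cite{Karlin} or~\cite[Lem.~1]{Li}.

\begin{lem}\label{lem:count}
Let $t>0$.
\begin{itemize}
\item Let the $x_j$ be distinct and the $p_j$ be nonzero polynomials. Then $\sum_jp_j(y)\phi_t(y-x_j)$ has fewer than $\sum_j(1+\deg p_j)$ zeros.
\item Let $\mu\ne0$ be a finitely supported signed measure or a continuous function of polynomial growth. If $\mu$ has at most $n$ sign changes, then $\phi_t*\mu$ has at most $n$ zeros.
\end{itemize}
\end{lem}

Let $\nu$ be an $N$-point measure. The first rule, applied to the derivative, shows that $\phi_t*\nu-1$ has at most $2N$ zeros. Since $\log F$ has the sign of $F-1$, the second rule gives
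\begin{equation}\label{eq:2N}
\#\{\text{zeros of }g\}\le\#\{\text{zeros of }F-1\}\le2N .
\end{equation}
Call $\nu$ \emph{full} if $g$ has exactly $2N$ zeros $z_1,\dots,z_{2N}$. Then
\begin{equation}\label{eq:factor}
g(x)=-G(x)\prod_{k=1}^{2N}(x-z_k),\qquad G>0\text{ on }\bbR .
\end{equation}

\begin{lem}\label{lem:compact}
Let $\nu_k$ be $N$-point measures with uniformly bounded weights. Suppose that each $g_{\nu_k}$ has at least $n\ge1$ zeros in a fixed bounded interval. Then, along a subsequence, $\nu_k$ converges vaguely to a measure $\nu$ with at least $n/2$ atoms, and $g_{\nu_k}\to g_\nu$ locally uniformly on $\bbC$.
\end{lem}
\begin{proof}
Pass to a subsequence along which the weights converge and the atoms converge in $[-\infty,\infty]$. By \eqref{eq:sandwich}, $\phi_2*\nu_k\ge1$ at every zero of $g_{\nu_k}$, so the limit $\nu$ is nonzero. Hence $|\log F_{\nu_k}(y)|/(1+y^2)$ is bounded uniformly in $k$ and $y$, and dominated convergence gives $g_{\nu_k}\to g_\nu$. By Hurwitz's theorem $g_\nu$ has at least $n$ zeros. Now apply \eqref{eq:2N}.
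\end{proof}

\begin{thm}\label{thm:zeros}
For every $z\in\bbR^{2N}$ there is exactly one full $N$-point measure $\nu[z]$ whose KKT function has the entries of $z$ as its zeros. Its weights and its atoms $T_1(z)<\dots<T_N(z)$ are continuous in $z$. Each $T_j$ is strictly increasing in each entry of $z$, and adding $t$ to all entries adds $t$ to $T_j$.
\end{thm}
\begin{proof}
\emph{Uniqueness.} Let $\nu\ne\bar\nu$ be $N$-point measures. The functions $\log\bar F-\log F$ and $\bar F-F$ have the same sign. Two applications of Lemma~\ref{lem:count} give
\begin{equation}\label{eq:difference}
\#\{\text{zeros of }\bar g-g\}\le\#\{\text{sign changes of }\bar\nu-\nu\}\le2N-1 .
\end{equation}
So $g$ and $\bar g$ cannot share $2N$ zeros.

\emph{Existence.} We show that the set of attained $z$ is nonempty, open and closed. Take $N$ widely separated atoms of weight $\rme^{h+1}$. By \eqref{eq:sandwich}, $g$ is positive at the atoms, and negative at the midpoints between them and near $\pm\infty$. This measure is full, so the set is nonempty.

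The condition $\nu=\nu[z]$ says that the divided differences $g_\nu[z_1,\dots,z_k]$ vanish for $1\le k\le2N$. They are continuously differentiable functions of $(w,x,z)$. A nonzero vector $(\dot w,\dot x)$ in the kernel of their Jacobian with respect to $(w,x)$ would give $2N$ zeros to $\phi*(\dot F/F)$, where
\[
\dot F(y)=\sum_j\big(\dot w_j+w_j\dot x_j(y-x_j)\big)\phi(y-x_j).
\]
Lemma~\ref{lem:count} allows at most $2N-1$. The set is therefore open by the implicit function theorem.

Suppose that attained vectors converge to $z$, with all entries in $[-R,R]$. Their KKT functions are nonpositive outside $(-R,R)$. The function $\log F(y)+y^2/2$ is convex, hence so is $g(x)+x^2/2$, and thus $g\le R^2/2$ everywhere. By \eqref{eq:sandwich} the weights are bounded. Lemma~\ref{lem:compact} with $n=2N$ gives a limit with $N$ atoms whose zeros are the entries of $z$. So the set is closed. Together with uniqueness, this argument also proves continuity.

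\emph{Monotonicity.} Increase one entry from $a$ to $\bar a$. Let $Q$ be the monic polynomial whose roots are the other $2N-1$ entries. By \eqref{eq:factor},
\[
\bar g(x)-g(x)=Q(x)\big[G(x)(x-a)-\bar G(x)(x-\bar a)\big].
\]
Hence both inequalities in \eqref{eq:difference} are equalities. It follows that the atoms of the two measures strictly interlace and that the bracket has no zeros. The bracket is positive at $\bar a$, so $\bar g>g$ near $+\infty$. Since $g(x)=-x^2/2+x_Nx+O(1)$ as $x\to+\infty$, we get $\bar x_N\ge x_N$. Interlacing then gives $\bar x_j>x_j$ for all $j$. The statement on translations follows from uniqueness.
\end{proof}

\subsection{Some Properties of Balanced Measures}\label{sec:balanced}
The constants in the next proposition do not depend on the measure.

\begin{prop}\label{prop:main}
Let $\nu$ be balanced, let $\sigma=\nu-\lambda$, and let $x_0\in\bbR$.
\begin{itemize}
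\item[(P$_1$)] We have $F\le\sqrt\rme$ and $|F'|\le M$, and each unit interval has $\nu$-mass at most $M$. There is an absolute constant $M_0$ such that $F\le1/2$ and $g<0$ at distance at least $M_0$ from $\supp(\nu)$. If $g(x_0)\ge-1$, then
\begin{equation}\label{eq:loggrowth}
|\log F(y)|\le M\big(1+(y-x_0)^2\big),\qquad y\in\bbR .
\end{equation}
\item[(P$_2$)] Let $f=F-1$, or let $f=g$ with $g(x_0)\ge-1$. If $r\ge1$ and $|f(x_0)|\ge\rme^{-r^2}/3$, then $f$ has at most $Mr^2$ zeros in $[x_0-2r,x_0+2r]$.
\item[(P$_3$)] Let $f=F-1$ or $f=g$. If $r\ge M$ and $|f|\le\rme^{-r^2}$ on $[x_0-r,x_0+r]$, then $(x_0-r,x_0+r)$ contains at least $cr^2$ atoms. Also $|\phi_{1/2}*\sigma|\le\rme^{-cr^2}$ on $[x_0-cr,x_0+cr]$.
\item[(P$_4$)] If $g\ge0$ on $[x_0-d,x_0+d]$, then $|F(x_0)-1|\le M\rme^{-cd^{2/3}}$. An interval on which $g\ge0$ and which contains at most $J$ atoms, $J\ge1$, has length at most $MJ^{3/4}$.
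\item[(P$_5$)] If $\nu$ is also full, with ordered zeros $z_{(1)}\le\dots\le z_{(2N)}$, then for every $j$
\begin{equation}
|g(x)|\le M\rme^{-(x-x_j)^2/5},\qquad x_j\le x\le z_{(2j)} .
\end{equation}
\end{itemize}
\end{prop}
\begin{proof}
The proof is in Appendix~\ref{app}.
\end{proof}

\begin{rem}
The bound $F\le\sqrt\rme$ sharpens the bound $F\le\rme$ of~\cite[Prop.~1]{WBD}. It is attained by a one-point alphabet.
\end{rem}

If $\nu$ is balanced and full, then the zeros of $g$ consist of the $N$ atoms and $N$ further points $\zeta_1,\dots,\zeta_N$. We call these the \emph{spare zeros}. They are not assumed to be ordered, and they may coincide with each other or with atoms. The next lemma lets us place them by a rule that depends on the measure itself. The parameter $B$ will be used to adjust the width $W=x_N-x_1$.

\begin{lem}\label{lem:fixed}
Let $N\ge2$, $A>0$ and $B_0\ge0$. Let $\zeta_j(\nu,B)$, $1\le j\le N$, be continuous functions of $B\in[0,B_0]$ and of the atoms and weights of an $N$-point measure $\nu$. Suppose that
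\begin{equation}\label{eq:rule}
\zeta_1=\zeta_N=0,\qquad \zeta_j\text{ lies in the closed interval between $x_j$ and $B$ for }1<j<N .
\end{equation}
Then there are $B\in[0,B_0]$ and a balanced, full $N$-point measure $\nu$ with spare zeros $\zeta_j(\nu,B)$, such that $B=0$ if $W>2A$, and $B=B_0$ if $W<2A$.
\end{lem}
\begin{proof}
For $R>B_0$, compose the map
\[
(z,B)\longmapsto\big(T(z),\ \zeta(\nu[z],B),\ B+2A-T_N(z)+T_1(z)\big)
\]
with the coordinatewise projection onto $[-R,R]^{2N}\times[0,B_0]$. Brouwer's theorem gives a fixed point, with measure $\nu_R$. Its KKT function vanishes at the atoms in $[-R,R]$ and is negative outside this interval. By \eqref{eq:sandwich}, all weights are at most $\rme^h$.

Suppose the atoms do not stay bounded as $R\to\infty$. Along a subsequence, $k\ge1$ atoms tend to $\pm\infty$ and the others stay bounded. One escaping atom is $x_1$ or $x_N$, and the spare zero with that index stays at $0$. By \eqref{eq:rule}, at least $2(N-k)+1$ zeros stay bounded. Lemma~\ref{lem:compact} then gives a limit with more than $N-k$ atoms, which is impossible.

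So for large $R$ the projection does not alter the first $2N$ coordinates, and $\nu_R$ has the required zeros. The last coordinate gives the condition on $B$.
\end{proof}

We now show that moving spare zeros to the origin compresses the atoms.

\begin{lem}\label{lem:compress}
Let $\nu$ be a balanced, full $N$-point measure and let $1\le J\le N$. If fewer than $J$ spare zeros are negative, then $x_J\ge-M\sqrt N$.
\end{lem}
\begin{proof}
Put $y_i=\min\{x_i,0\}$ for $i\le N$ and $y_i=0$ for $i>N$. We claim that
\begin{equation}\label{eq:dyadic}
\ell:=y_{J+2k+1}-y_{J+k}\le M\sqrt{k+1},\qquad k\ge0 .
\end{equation}
Let $j=J+k$. We may assume $y_j<0$, so that $y_j=x_j$. Strictly to the left of $y_{J+2k+1}$ there are at most $J+2k$ atoms and at most $J-1$ spare zeros. This makes at most $2j-1$ zeros, so $z_{(2j)}\ge x_j+\ell$.

By (P$_5$), $|g|\le M\rme^{-\ell^2/20}$ on $[x_j+\ell/2,x_j+\ell]$. If $\ell$ exceeds an absolute constant, then (P$_3$) with $r=\ell/8$ gives at least $c\ell^2$ atoms in $(x_j,x_j+\ell)$. This interval contains at most $k$ atoms, which proves \eqref{eq:dyadic}.

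Sum \eqref{eq:dyadic} over $k=2^i-1$ for $0\le i\le\log_2N$. The left side telescopes to $-y_J$, and the right side is at most $M\sqrt N$.
\end{proof}

\begin{lem}\label{lem:width}
Let $\nu$ be a balanced, full $N$-point measure, $N\ge2$, whose spare zeros satisfy \eqref{eq:rule} with $B=0$. If at most $n$ of them are nonzero, then
\begin{equation}
W\le M\big(\sqrt N+n^{3/4}\big).
\end{equation}
\end{lem}
\begin{proof}
By reflection it suffices to bound $-x_1$ from above. Let the negative spare zeros have indices $j_2<\dots<j_J$, with $J=1$ if there are none. Then $j_i\ge i$ and $J\le\min\{n+1,N-1\}$.

Apply Lemma~\ref{lem:fixed} with $B_0=0$ to the rule that sets $\zeta_i=x_i$ for $2\le i\le J$ and $\zeta_i=0$ otherwise. Call the resulting measure $\bar\nu$. We claim that $\bar x_i\le x_i$ for all $i$. Suppose instead that $t=\max_i(\bar x_i-x_i)>0$, and match the zeros of $\bar g$ with those of $g$ as follows.
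\begin{itemize}
\item Match each atom $\bar x_i$ with $x_i$.
\item For $2\le i\le J$, match the spare zero at $\bar x_i$ with $\zeta_{j_i}$. Note that $\zeta_{j_i}\ge x_{j_i}\ge x_i$.
\item Match the remaining spare zeros, which equal $0$, with the nonnegative $\zeta_j$.
\end{itemize}
Each zero of $\bar g$ is at most its partner plus $t$. The inequality is strict in the third group, which is nonempty. Theorem~\ref{thm:zeros} gives $\bar x_i<x_i+t$ for all $i$, contradicting the definition of $t$.

It remains to bound $-\bar x_1$, and we may assume $\bar x_1<0$. Let $b=\min\{\bar x_J,0\}$. Lemma~\ref{lem:compress} gives $b\ge-M\sqrt N$. The zeros of $\bar g$ to the left of any point of $(\bar x_1,b)$ are the simple zero $\bar x_1$ and some double zeros. Hence $\bar g\ge0$ on $[\bar x_1,b]$, and (P$_4$) gives $b-\bar x_1\le MJ^{3/4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:construction}}\label{sec:proof1}
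Put $\varepsilon=\rme^{-L}$ and $B_0=2A+2M_0$. We may assume $\sqrt L\le A$.

\emph{Step 1: the rule.} Set $\zeta_1=\zeta_N=0$. Group the indices $2,\dots,N-1$ into pairs $(j,j+1)$ with $j$ even. If the index $N-1$ is left over, set $\zeta_{N-1}=x_{N-1}$. For each pair, let $I_j=[x_j,x_{j+1}]$, let $\alpha_j=\max_{I_j}|g_\nu|$, and let $p_j$ be the point of $I_j$ closest to $B$. Define
\begin{equation}
(\zeta_j,\zeta_{j+1})=
\begin{cases}
(x_j,x_{j+1}),&\alpha_j\ge\varepsilon,\\
(p_j,p_j),&\alpha_j=2\varepsilon/3,\\
(B,B),&\alpha_j\le\varepsilon/3,
\end{cases}
\end{equation}
and interpolate linearly in $\alpha_j$ in between. As $\alpha_j$ decreases, the two spare zeros first merge inside $I_j$ and then travel together to $B$. The rule is continuous and satisfies \eqref{eq:rule}. Let $\nu$ and $B$ be given by Lemma~\ref{lem:fixed}.

\emph{Step 2: the sign of $g$.} By \eqref{eq:factor},
\[
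g(x)=G(x)\,x^2(x-x_1)(x_N-x)\prod_{1<j<N}(x-x_j)(x-\zeta_j).
\]
A leftover index contributes a square, and so does a pair with $\alpha_j\ge\varepsilon$. For any other pair, the two spare zeros either coincide or both lie in $I_j$, so its contribution is nonnegative outside $I_j$. Thus, within $[x_1,x_N]$, the function $g$ can be negative only on intervals $I_j$ with $\alpha_j<\varepsilon$. Hence
\begin{equation}\label{eq:sign}
g\ge-\varepsilon\quad\text{on }[x_1,x_N].
\end{equation}

\emph{Step 3: few spare zeros fail to reach $B$.} Let $n$ be the number of indices $1<j<N$ with $\zeta_j\ne B$. Each pair that contributes to $n$ has a point $t_j\in I_j$ with $|g(t_j)|>\varepsilon/3$. Any two such points are separated by an atom, which is a zero of $g$. By \eqref{eq:sign} we can apply (P$_2$) at $t_j$ with $r=\sqrt L$. It follows that an interval of length $\sqrt L$ contains at most $ML$ of these points. Covering $[x_1,x_N]$ by such intervals gives
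\begin{equation}\label{eq:n}
n\le M\big(W\sqrt L+L\big).
\end{equation}

\emph{Step 4: the width equals $2A$.} Suppose $W>2A$. Then $B=0$, and Lemma~\ref{lem:width} and \eqref{eq:n} give
\begin{equation}
W\le M\sqrt N+MW^{3/4}L^{3/8}\le M\big(c_1^{1/2}+c_1^{3/8}\big)W .
\end{equation}
The second inequality uses $N\le c_1A^2$ and $L\le c_1A^{2/3}$. This is a contradiction if $c_1$ is small enough.

Suppose $W<2A$. Then $B=B_0$. By (P$_1$), any two zeros of $g$ are less than $W+2M_0<B_0$ apart. Since $0$ is a zero, $B_0$ is not, and so $n=N-2$. Now \eqref{eq:n} gives $N\le MA\sqrt L$, a contradiction if $c_2$ is large enough.

\emph{Step 5: the alphabet.} Translate $\nu$ so that $x_1=-A$ and $x_N=A$, and let $S=\supp(\nu)$. Since $\nu$ is balanced, it is the optimal measure of $S$, and $K(S)=N$. Use \eqref{eq:golden} with $H=F$, together with \eqref{eq:sign}. For a deterministic input this gives \eqref{eq:almostKKT}. For the optimal input on $[-A,A]$ it gives $C(A)\le C(S)+\varepsilon$. \qed

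\subsection{Proof of Theorem~\ref{thm:converse}}\label{sec:proof2}
Let $\nu_*$ be the optimal measure of $[-A,A]$, with mass $m_*$ and functions $F_*$ and $g_*$. We first show that $F_*$ is nowhere too flat. If it were, we could cut it there and insert a long constant piece, and this would force $K(2A)$ to be too large.

\begin{lem}\label{lem:notflat}
There is an absolute constant $M_1$ such that, for all large $A$ and $r=M_1A^{1/3}$, every closed interval of length $2r$ contains a point where $|F_*-1|>\rme^{-r^2}$.
\end{lem}
\begin{proof}
Fix $M_1\ge1$ and suppose the conclusion fails for some large $A$. Translate so that $|F_*-1|\le\rme^{-r^2}$ on $[-r,r]$, and let $[a,b]$ be the translated input interval. By (P$_1$), $a\le-r+M_0$ and $b\ge r-M_0$. In this proof $\delta$ stands for any bound of the form $\rme^{-cr^2}$, with $c$ independent of $M_1$. Powers of $A$ are absorbed into such bounds.

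Let $I=[a,b+2A]$ and
\[
H(y)=\begin{cases}F_*(y),&y<0,\\ 1,&0\le y\le2A,\\ F_*(y-2A),&y>2A.\end{cases}
\]
Then $H$ has integral $m=m_*+2A$, and $\int H\log H=\int g_*\,\rmd\nu_*=0$. By the assumed flatness and \eqref{eq:loggrowth},
\[
\int_{-\infty}^0\phi(x-y)|\log F_*(y)|\,\rmd y\le\delta,\qquad x\ge0,
\]
and the reflected statement also holds. So $\phi*\log H$ is within $\delta$ of $g_*$, of $0$, and of $g_*(\cdot-2A)$ on the three respective pieces. In particular,
\begin{equation}\label{eq:dual}
\phi*\log H\ge-\delta\quad\text{on }I.
\end{equation}

Next we approximate $H$ by an output. Let $\sigma=\nu_*-\lambda$ and $\chi(t)=\int_0^\infty\phi(t+s)\,\rmd s$, and let $\tau$ denote translation to the right by $2A$. The measure
\[
\mu=\chi\nu_*+\tau\big((1-\chi)\nu_*\big)+(\tau\chi-\chi)\lambda
=\lambda+\chi\sigma+\tau\big((1-\chi)\sigma\big)
\]
is positive and has mass $m$. By \eqref{eq:gauss},
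\[
\big(\phi*(\chi\sigma)\big)(y)=\int_0^\infty\phi_2(y+s)\,(\phi_{1/2}*\sigma)\Big(\frac{y-s}{2}\Big)\,\rmd s .
\]
For $y\ge0$ this is at most $\delta$ in absolute value. Indeed, the second factor is bounded, and by (P$_3$) it is at most $\delta$ unless $y+s\ge|y-s|\ge cr$. In the same way, $|\phi*((1-\chi)\sigma)|\le\delta$ on $(-\infty,0]$. Therefore $|\phi*\mu-H|\le\delta$ on $\bbR$.

The mass of $\mu$ outside $I$ is at most $\delta$. Move it to the endpoints of $I$, and let $H_1$ be the convolution of the resulting measure with $\phi$. Then $|H_1-H|\le\delta$, and both functions are bounded and have Gaussian tails outside $I$. Since $t\log t$ is H\"older continuous on bounded intervals, $|\int H_1\log H_1|\le\delta$. Now $H_1/m$ is the output density of an input on $I$, and $I$ has length $4A$. Hence
\begin{equation}\label{eq:primal}
C(2A)\ge\log m-h-\delta .
\end{equation}

Let $\bar\nu$ be the optimal measure of $I$, with mass $\bar m=\rme^{C(2A)+h}$. By \eqref{eq:golden} and \eqref{eq:dual},
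\[
C(2A)+\sfD(\bar F/\bar m\,\|\,H/m)\le\log m-h+\delta .
\]
Comparison with \eqref{eq:primal} shows that this divergence and $|\log(\bar m/m)|$ are both at most $\delta$. Pinsker's inequality gives $\|\bar F-H\|_1\le\delta$. Since $|\bar F'|\le M$, it follows that $|\bar F-1|\le\delta$ on $[0,2A]$.

Applying (P$_3$) on disjoint windows of length $cr$ now gives $K(2A)\ge cAr=cM_1A^{4/3}$. This contradicts \eqref{eq:known} if $M_1$ is large enough.
\end{proof}

We turn to the theorem. Let $\nu$ be the optimal measure of $S$, with mass $m$. By \eqref{eq:2N}, $K(S)$ is at most the number of zeros of $F-1$. These zeros lie in $[-A-M_0,A+M_0]$. Property (P$_2$) with $x_0=r=A+M_0$ gives the upper bound in \eqref{eq:range}.

Identity \eqref{eq:golden} with $H=F_*$ gives Tops{\o}e's stability bound~\cite{Topsoe}, namely $\sfD(F/m\|F_*/m_*)\le\rme^{-L}$. Also $0\le\log(m_*/m)\le\rme^{-L}$, and $m_*\le MA$ by (P$_1$). Pinsker's inequality yields
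\begin{equation}\label{eq:L1}
\|F-F_*\|_1\le MA\rme^{-L/2}.
\end{equation}

For the lower bound, let $r=\eta\min\{\sqrt L,A^{1/3}\}$, where $\eta$ is a small absolute constant. If $r$ is below a large absolute constant, we use $K(S)\ge\rme^{C(S)}\ge cA$, which follows from $C(A)\ge\log(2A)-h$. Otherwise, choose at least $A/(4r)$ disjoint windows of length $2r$ in $[-A/2,A/2]$. By \eqref{eq:L1}, the integral of $|F-F_*|$ is at most $Mr\rme^{-L/2}$ on at least half of them. On those windows, the derivative bound in (P$_1$) and property (P$_4$) for $\nu_*$ give
\[
|F-1|\le M\sqrt r\,\rme^{-L/4}+M\rme^{-cA^{2/3}}\le\rme^{-r^2}.
\]
By (P$_3$) each of them contains at least $cr^2$ atoms. Hence $K(S)\ge cAr$.

Finally, let $r=M_1A^{1/3}$ and $c_5=5M_1^2$, and suppose that $L\ge c_5A^{2/3}=5r^2$. For large $A$, \eqref{eq:L1} and the derivative bound give
\[
\sup|F-F_*|\le M\sqrt A\,\rme^{-L/4}\le\tfrac12\rme^{-r^2}.
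\]
By Lemma~\ref{lem:notflat}, every closed interval of length $2r$ contains a point where $|F-1|\ge\frac12\rme^{-r^2}$. By (P$_2$), such an interval contains at most $Mr^2$ zeros of $F-1$. Hence $K(S)\le MAr$, which is \eqref{eq:rigid}. \qed

\section{Conclusion}\label{sec:conclusion}
For large $A$, an alphabet can have capacity within $\rme^{-c_1A^{2/3}}$ of $C(A)$ while its optimal input has order $A^2$ mass points. A loss below $\rme^{-c_5A^{2/3}}$ forces the order $A^{4/3}$. When a polynomially small loss is allowed, the possible support sizes fill the range from $A\sqrt{\log A}$ to $A^2$, up to constant factors at the two ends.

We have located the transition only up to a constant factor in $L$, and we do not know whether it occurs at a single value of $L/A^{2/3}$. The best constant in the quadratic bound is also open. Our alphabets come from a fixed point theorem, and an explicit family with quadratic support would be of interest.

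\appendix
\section{Proof of Proposition~\ref{prop:main}}\label{app}
By translation we take $x_0=0$ throughout.

\paragraph{Proof of (P$_1$).}
For the first claim it suffices to bound $F(0)$. Let $X$ have the law $P(\rmd x)=\phi(x)\nu(\rmd x)/F(0)$, and let $Y=X+Z$. Then $F(y)=F(0)\rme^{-y^2/2}\int\rme^{xy}P(\rmd x)$. Since $\nu$ is balanced,
\begin{align}
0=\bbE[\log F(Y)]&=\log F(0)-\frac{1+\bbE[X^2]}{2}+\bbE\Big[\log\int\rme^{xY}P(\rmd x)\Big]\\
&\ge\log F(0)-\frac{1+\bbE[X^2]}{2}+\bbE[XY]-I(X;Y)\label{eq:DV}\\
&\ge\log F(0)-\frac12 .\label{eq:snr}
\end{align}
Here \eqref{eq:DV} is the Donsker--Varadhan inequality applied to the law of $X$ given $Y$, and \eqref{eq:snr} uses $I(X;Y)\le\bbE[X^2]/2$.

The bound on $F$ bounds the mass of each unit interval. Summing Gaussian tails over unit intervals gives $|F'|\le M$ and, with \eqref{eq:sandwich}, the existence of $M_0$. If $g(0)\ge-1$, then $(\phi_2*\nu)(0)\ge1/\rme$, and hence $\nu([-M,M])\ge c$. Thus $F(y)\ge c\,\phi(|y|+M)$, which proves \eqref{eq:loggrowth}.

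\paragraph{Proof of (P$_2$).}
For both choices of $f$, (P$_1$) and \eqref{eq:gauss} give
\begin{equation}\label{eq:growth}
|f(x+iy)|\le M(1+x^2)\rme^{y^2/2}\le M\rme^{x^2+y^2}.
\end{equation}
Jensen's formula on the circle of radius $2\rme r$ bounds the number of zeros in $[-2r,2r]$ by $(4\rme^2+1)r^2+\log(3M)$.

\paragraph{Proof of (P$_3$).}
Again \eqref{eq:growth} holds. Apply the two-constants theorem~\cite{Ransford} in the upper and lower halves of the disc $|\xi|<2\eta r$, where $\eta\le1/2$. Seen from any point with $|\xi|\le\eta r$, the diameter has harmonic measure at least an absolute constant $\theta>0$. So $\log|f(\xi)|\le-\theta r^2+4\eta^2r^2+\log M$ at such points. Fix $\eta$ small. For large $r$ we obtain
\begin{equation}\label{eq:disc}
|f(\xi)|\le\rme^{-cr^2},\qquad\xi\in\bbC,\ |\xi|\le\eta r .
\end{equation}
Write $f=\phi*\mu$, where $\mu=\sigma$ or $\mu=\log F$. By \eqref{eq:gauss} and Fubini's theorem,
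\[
(\phi_{1/2}*\mu)(x)=\int f(x+iy)\,\phi_{1/2}(y)\,\rmd y .
\]
Use \eqref{eq:disc} for $|y|\le\eta r/2$, and the first bound in \eqref{eq:growth} elsewhere. This gives
\begin{equation}\label{eq:half}
|(\phi_{1/2}*\mu)(x)|\le\rme^{-cr^2},\qquad|x|\le\eta r/2 .
\end{equation}

Suppose first that $f=F-1$. Then \eqref{eq:half} is the last assertion of (P$_3$). To count atoms, let $\psi(t)=(1-t^2)(\sin t/t)^4$. This function is integrable, has integral $\pi/6$, and is nonpositive outside $(-1,1)$. It can be written as $\psi(t)=\int_{-4}^4\beta(s)\rme^{ist}\,\rmd s$ with $\beta$ bounded. Let $\Omega=\eta r/8$ and $|x|\le\eta r/2$. By \eqref{eq:gauss},
\[
\int\psi\big(\Omega(t-x)\big)\phi(t-x)\,\sigma(\rmd t)=\int_{-4}^4\beta(s)\,\rme^{-\Omega^2s^2/2}f(x+i\Omega s)\,\rmd s .
\]
By \eqref{eq:disc} the right side is $O(\rme^{-cr^2})$. The integral of the same test function against $\lambda$ is at least $c/\Omega$ for large $r$. Its integral against $\nu$ is therefore positive, so there is an atom within $1/\Omega$ of $x$. As $x$ ranges over $[-\eta r/2,\eta r/2]$, this gives at least $cr^2$ atoms.

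Suppose next that $f=g$, and let $q=\phi_{1/2}*\log F$. By \eqref{eq:gauss},
\[
\int\phi(y-x)\,(F(y)-1)\log F(y)\,\rmd y=\int\phi_2(x-t)\,q\Big(\frac{x+t}{2}\Big)\,\sigma(\rmd t).
\]
For $|x|\le\eta r/4$, the right side is at most $\rme^{-cr^2}$ by \eqref{eq:half} and \eqref{eq:loggrowth}. Since $F\le\sqrt\rme$, we have
\begin{equation}\label{eq:coercive}
(F-1)\log F\ge c(F-1)^2 .
\end{equation}
Together with $|F'|\le M$, this shows that the left side is at least $c|F(x)-1|^3$. So the hypothesis of the first case holds with $cr$ in place of $r$, and the conclusions follow.

\paragraph{Proof of (P$_4$).}
We may assume that $d$ is large. Put $\kappa=d^{-1/3}$ and $\rho(y)=1/\cosh(\kappa y)$, and use the norm $\|f\|^2=\int f^2/\rho$. Define
\[
q=\phi*(\rho\sigma),\qquad p=\rme^{-\kappa^2/2}\rho\,(F-1).
\]
Both have finite norm. We first show that they are close. Write $\sigma=\cosh(\kappa\,\cdot)\,\rho\sigma$ and complete the square to get
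\[
p(y)=\frac{\rme^{\kappa y}q(y+\kappa)+\rme^{-\kappa y}q(y-\kappa)}{\rme^{\kappa y}+\rme^{-\kappa y}} .
\]
Hence $|p(y)-q(y)|\le\int_{-\kappa}^{\kappa}|q'(y+s)|\,\rmd s$, and so $\|p-q\|\le M\kappa\|q'\|$.

By Plancherel's theorem, $\|q\|^2=\frac1{4\pi}\sum_\pm\int|\widehat q(\xi\pm i\kappa/2)|^2\,\rmd\xi$, and the same formula holds for $q'$. By (P$_1$),
\[
|\widehat q(\xi\pm i\kappa/2)|\le M\kappa^{-1}\rme^{-\xi^2/2}.
\]
Split the integrals for $q'$ at $|\xi|=\eta/\kappa$, where $\eta>0$ is a small constant. For large $d$ this gives $\kappa\|q'\|\le2\eta\|q\|+M\rme^{-\eta^2d^{2/3}/4}$. Since $\|q\|\le\|p\|+\|p-q\|$, we conclude that
\begin{equation}\label{eq:commutator}
\|p-q\|\le M\eta\|p\|+M\rme^{-\eta^2d^{2/3}/4},
\end{equation}
with $M$ independent of $\eta$.

Now use that $g$ vanishes on $\supp(\nu)$ and is nonnegative on $[-d,d]$. With \eqref{eq:loggrowth} controlling the tails,
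\begin{equation}\label{eq:usesign}
\int q\log F=\int\rho g\,\rmd\sigma=-\int\rho g\,\rmd\lambda\le M\rme^{-d^{2/3}/2}.
\end{equation}
Applying \eqref{eq:loggrowth} at each point of $[-d,d]$ shows that $F\ge c$ there, so $|\log F|\le M|F-1|$ on $[-d,d]$. Therefore $\|\rho\log F\|\le M\|p\|+M\rme^{-d^{2/3}/4}$. By \eqref{eq:coercive}, \eqref{eq:usesign} and the Cauchy--Schwarz inequality,
\[
c\|p\|^2\le\int p\log F\le M\rme^{-d^{2/3}/2}+M\|p-q\|\big(\|p\|+\rme^{-d^{2/3}/4}\big).
\]
Insert \eqref{eq:commutator} and fix $\eta$ small enough to absorb the quadratic term. This gives $\|p\|\le M\rme^{-cd^{2/3}}$. The derivative bound gives $|F(0)-1|^3\le M\|p\|^2$, which proves the first claim.

For the second claim, let $g\ge0$ on an interval of large length $\ell$. On its middle third, $|F-1|\le\rme^{-r^2}$ with $r=c\ell^{1/3}$. Applying (P$_3$) on disjoint windows gives $J\ge c\ell r\ge c\ell^{4/3}$.

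\paragraph{Proof of (P$_5$).}
Consider the two heat flows
\[
u_t=\phi_t*\nu-1\quad(0<t\le1),\qquad v_t=\phi_t*\log F\quad(0\le t\le1),
\]
where $v_0=\log F$ and $v_1=g$. Since $g$ has $2N$ zeros, Lemma~\ref{lem:count} shows that each $u_t$, and each $v_t$ with $t<1$, has at least $2N$ sign changes. Each also has at most $2N$ zeros. So each has exactly $2N$ zeros, all simple, and these move continuously with $t$. Let $\gamma(t)$ and $\tilde\gamma(t)$ be the $2j$-th smallest zeros of $u_t$ and $v_t$. Then $\tilde\gamma(0)=\gamma(1)$.

For $0<s<t\le1$ and $x\le\gamma(t)$, we have
\begin{equation}\label{eq:killed}
|u_t(x)|\le\int_{-\infty}^{\gamma(s)}\phi_{t-s}(x-y)\,|u_s(y)|\,\rmd y .
\end{equation}
To see this, let $\omega$ be a standard Brownian motion. Stop the martingale $u_{t-a}(x+\omega_a)$, $0\le a\le t-s$, when $x+\omega_a$ first equals $\gamma(t-a)$. Stopped paths contribute $0$, and all other paths end to the left of $\gamma(s)$. The same inequality holds for $v$ and $\tilde\gamma$ when $0\le s<t<1$.

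For small $s$, the function $u_s$ has two zeros close to each atom, so $\gamma(s)\le x_j+1$. Also, $|u_s|$ has integral at most $M$ over each unit interval. Thus \eqref{eq:killed} with $t=1$ gives $|F(y)-1|\le M\rme^{-(y-x_j-1)_+^2/2}$ for $y\le\gamma(1)$. Combining this with \eqref{eq:loggrowth} at the point $x_j$, we get
\begin{equation}\label{eq:stage1}
|\log F(y)|\le M\big(1+(y-x_j)^2\big)\,\rme^{-(y-x_j-1)_+^2/2},\qquad y\le\tilde\gamma(0).
\end{equation}

Let $x_j\le x<z_{(2j)}$. We claim that $x<\tilde\gamma(t)$ for all $t$ close to $1$. Otherwise $v_t$ would have $2j$ zeros in $(-\infty,x]$ along a sequence $t\to1$. These zeros stay bounded because $v_t\le\log(\phi_{1+t}*\nu)$. Hurwitz's theorem would then give $2j$ zeros of $g$ in $(-\infty,x]$, contradicting $x<z_{(2j)}$.

Apply \eqref{eq:killed} to $v$ with $s=0$, insert \eqref{eq:stage1}, and let $t\to1$. This yields
\[
|g(x)|\le M\int\phi(x-y)\big(1+(y-x_j)^2\big)\rme^{-(y-x_j-1)_+^2/2}\,\rmd y\le M\rme^{-(x-x_j)^2/5}.
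\]
At $x=z_{(2j)}$ the bound is trivial. \qed

\end{document}
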